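# A variational principle and a sharp generator theorem for the Rényi entropies of dynamic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pronzato, Wynn and Zhigljavsky showed that Rényi entropies govern the expected precision of a line-search algorithm, and conjectured that their supremum over partitions is reached on the generating Markov partition. For ergodic automorphisms, however, Takens and Verbitskiy found that the unrestricted supremum of order larger than one is just the Kolmogorov entropy. We determine what lies between these two statements. For every order larger than one, we give a variational formula for the supremum over partitions whose boundary has Hausdorff dimension at most $d$. With volume as reference measure, it holds for $C^2$ expanding maps and transitive $C^2$ Anosov diffeomorphisms in dimension $k$ when $k-1\le d<k$, and for piecewise linear expanding Markov maps when $0\le d<1$. For mixing maps of the last type, with $\log|T'|$ not cohomologous to a constant, we find the exact boundary dimension up to which all generators have the same Rényi entropy, and we construct extremal partitions. For the same maps and an order $q\in(0,1)$, the supremum jumps to infinity when the box dimension allowed for the boundary exceeds $q$.

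**Abbreviated title**—A generator theorem for Rényi entropies

**Key words**—Rényi entropy, generating partition, Hausdorff dimension, dynamic system, Markov chain, line search

**AMS subject classification**—37A35, 37D35, 37C45, 65K05

## 1 Introduction

Let $T$ be a map of a compact metric space $X$ into itself, and let an unknown point $x$ be drawn from a prior distribution $m$. Given a finite Borel partition $\mathcal P$, we observe the cells that contain $x,Tx,\dots,T^{n-1}x$. This localises $x$ in a cell of

$$\mathcal Q_n(\mathcal P)=\mathcal P\vee T^{-1}\mathcal P\vee\dots\vee T^{-n+1}\mathcal P .$$

Throughout, $q=1+\gamma$. The moment of order $\gamma$ of the measure of this cell, and the Rényi entropy of order $q$, are

$$Z_n^q(\mathcal P)=\sum_{C\in\mathcal Q_n(\mathcal P)}m(C)^q,\qquad \Phi_\gamma=-\frac1\gamma\log Z_n^q(\mathcal P).$$

The worst case is described by $\Phi_\infty=-\log\max_C m(C)$, which satisfies

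$$\frac{\gamma}{1+\gamma}\,\Phi_\gamma\le\Phi_\infty\le\Phi_\gamma,\qquad \gamma>0. \tag{1}$$

We write $\underline h_\gamma(\mathcal P)$ and $\overline h_\gamma(\mathcal P)$ for the lower and upper limits of $\Phi_\gamma/n$, and $h_\gamma(\mathcal P)$ when they agree.

Pronzato, Wynn and Zhigljavsky [12] represent their line-search algorithm GS4 by a piecewise linear map with a Markov partition $\mathcal P_1$. They prove that $h_1(\mathcal P_1)$ is the decay rate of the expected length of the uncertainty interval, and argue that it is more relevant to search than the Kolmogorov entropy. The Kolmogorov entropy does not depend on the choice of a generating partition, and one would like the same to hold for $h_\gamma$. It is conjectured in [12, Section 5.3] that $\sup_{\mathcal P}h_\gamma(\mathcal P)=h_\gamma(\mathcal P_1)$.

Earlier results point in two directions. Takens and Verbitskiy [15] proved that, for an ergodic automorphism of positive entropy, the supremum over all partitions is the Kolmogorov entropy if $q>1$ and is infinite if $q<1$; see [17, 4] for extensions. The unrestricted supremum therefore carries no new information. On the other hand, entropies computed from dynamic balls, in the tradition of Grassberger and Procaccia [6], are given by the topological pressure for Gibbs measures [16], and a non-trivial Rényi entropy exists for a fixed partition with good mixing properties [7]. Schmidt [14] showed that for Markov chains the same pressure function is preserved by finitary isomorphisms with finite expected code lengths. These results do not say how irregular a partition must be to change the Rényi entropy, or by how much a given irregularity can change it.

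We answer both questions in terms of the boundary $\partial\mathcal P$, the closed set of points that are not interior to their own cell. Under the assumptions of Section 2.1, we prove that for $\gamma>0$

$$\sup_{\dim\partial\mathcal P\le d}\underline h_\gamma(\mathcal P)=\inf_\nu\left\{\lambda(\nu)+\frac{\lambda(\nu)-h(\nu)}{\gamma}\right\}.$$

Here $\dim$ is Hausdorff dimension, $h(\nu)$ is the Kolmogorov entropy, $\lambda(\nu)$ is the sum of the positive Lyapunov exponents in the smooth case, and $\nu$ ranges over the invariant measures that vanish on sets of dimension at most $d$.

### 1.1 Outline of the paper

Section 2 describes the systems considered, and Section 3 proves the variational principle. Section 4 evaluates it for Markov maps and for area-preserving Anosov diffeomorphisms of the two-dimensional torus. Section 5 treats generators of Markov maps, and Section 6 returns to GS4.

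Two consequences deserve emphasis. They concern mixing piecewise linear Markov maps with $\log|T'|$ not cohomologous to a constant.

(i) The conjecture of [12] holds for partitions with $\dim\partial\mathcal P\le d$ if and only if $d$ does not exceed an explicit critical value. For GS4 and $\gamma=1$ this value is about $0.974$.

(ii) There is a generator with boundary of measure zero whose *worst-case* rate equals the Kolmogorov entropy.

## 2 The dynamic systems considered

### 2.1 Assumptions

Let $T$ be Lipschitz, and let $\mathcal M$ be the compact convex set of invariant probability measures. The prior $m$ need not be invariant. Put $S_ng=\sum_{i<n}g\circ T^i$ and

$$B_n(x,r)=\{y:\operatorname{dist}(T^ix,T^iy)<r,\ 0\le i<n\}.$$

We make three assumptions.

**(H1)** The entropy $h(\nu)$ is bounded and upper semicontinuous on $\mathcal M$.

**(H2)** There are a continuous function $\psi$ and $r_0>0$ such that, for each $r\in(0,r_0]$, some constant $\Gamma_r$ satisfies

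$$\Gamma_r^{-1}e^{-S_n\psi(x)}\le m(B_n(x,r))\le\Gamma_r\,e^{-S_n\psi(x)}\qquad(x\in X,\ n\ge1).$$

**(H3)** The eventually periodic points have $m$-measure zero.

We call $d\ge0$ *admissible* if the following two conditions hold:

- every image measure $T^i_*m$, $i\ge0$, vanishes on compact sets of dimension at most $d$;
- $X$ has partitions of arbitrarily small diameter with $\dim\partial\mathcal P\le d$.

Let $\lambda(\nu)=\int\psi\,d\nu$. Let $\mathcal M_d$ be the set of $\nu\in\mathcal M$ that vanish on all compact sets, and hence on all Borel sets, of dimension at most $d$.

These assumptions hold for $C^2$ expanding maps and transitive $C^2$ Anosov diffeomorphisms of a compact $k$-dimensional manifold, with $m$ the normalised volume and $e^\psi$ the Jacobian along the expanding directions. Indeed, (H1) follows from expansiveness [18], (H2) is bounded distortion in the expanding case and the volume lemma [2] in the Anosov case, and the eventually periodic points are countable. Every $d\in[k-1,k)$ is admissible.

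### 2.2 Markov maps

By a *Markov map* we mean the following. The space $X$ is a finite union of non-overlapping intervals $\mathcal I_i$ of total length one, forming the partition $\mathcal P_1$, and $m$ is Lebesgue measure. On each $\mathcal I_i$ the map $T$ is affine, with $\psi=\log|T'|=\psi_i>0$, and its image is a union of intervals $\mathcal I_j$. The itinerary of $x$ is then a Markov chain, with transition probabilities $\pi_{ij}$.

A *word* $w=w_0\dots w_{n-1}$ is a possible finite itinerary. Its *cylinder* $I_w$ is the interval of points whose itinerary begins with $w$, and $I_\emptyset=X$. Put $\psi(w)=\sum_i\psi_{w_i}$ and $\beta=\min_i|\mathcal I_i|$. Since $T^n$ maps $I_w$ affinely onto $T\mathcal I_{w_{n-1}}$,

$$\beta e^{-\psi(w)}\le|I_w|\le e^{-\psi(w)}. \tag{2}$$

To apply Section 2.1, replace points by itineraries, at distance $|I_w|$ when $w$ is their longest common prefix. The shift is Lipschitz and expansive, (H2) follows from (2), and (H3) is clear. Every $d\in[0,1)$ is admissible. This replacement affects boundaries only at the countably many endpoints of cylinders. It preserves Hausdorff dimension, because an interval is covered by a bounded number of cylinders of comparable length.

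The map is *mixing* if $(\pi_{ij})$ has a strictly positive power. The Perron–Frobenius theorem then gives

$$\sum_{|w|=n}|I_w|^s\asymp\int e^{(1-s)S_n\psi}\,dm\asymp e^{np(s)},\qquad s>0, \tag{3}$$

where $e^{p(s)}$ is the largest eigenvalue of $(\pi_{ij}^s)$ and $\asymp$ means equality up to factors bounded independently of $n$. The function $p$ is strictly decreasing, $p(1)=0$, and $h_\gamma(\mathcal P_1)=-p(q)/\gamma$.

## 3 The variational principle

**Theorem 1** *Let $T$ be Lipschitz and satisfy (H1)–(H3), and let $d$ be admissible. Then, for $0<\gamma\le\infty$,*

$$\sup_{\dim\partial\mathcal P\le d}\underline h_\gamma(\mathcal P)=\sup_{\dim\partial\mathcal P\le d}\overline h_\gamma(\mathcal P)=\inf_{\nu\in\mathcal M_d}\left\{\lambda(\nu)+\frac{\lambda(\nu)-h(\nu)}{\gamma}\right\}, \tag{4}$$

*with the conventions $1/\infty=0$ and $\inf\emptyset=+\infty$.*

We denote the common value by $H_\gamma(d)$. In the three lemmas below, $0<\gamma<\infty$ and

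$$G(\nu)=h(\nu)-q\lambda(\nu).$$

This function is bounded, affine and upper semicontinuous, and the expression in braces in (4) equals $-G(\nu)/\gamma$.

### 3.1 Measures that do not charge the boundary

**Lemma 1** *If $\nu\in\mathcal M$ and $\nu(\partial\mathcal P)=0$, then $\liminf_n n^{-1}\log Z_n^q(\mathcal P)\ge G(\nu)$.*

**Proof.**

The value $G(\nu)$ is the average of $G$ over the ergodic components of $\nu$, and almost all of these vanish on $\partial\mathcal P$. We may thus assume that $\nu$ is ergodic. The Brin–Katok theorem [3] states that

$$\lim_{r\to0}\liminf_{n\to\infty}-\frac1n\log\nu(B_n(x,r))=h(\nu)\qquad\nu\text{-almost everywhere.}$$

Let $U_r$ be the set of $x$ for which $B_1(x,r)$ is not contained in one cell of $\mathcal P$. As $r\downarrow0$, it decreases to $\partial\mathcal P$. Fix $\eta>0$, and let $Y_n$ be the set of $x$ satisfying

$$S_n1_{U_r}(x)\le\eta n,\qquad S_n\psi(x)\le n(\lambda(\nu)+\eta),\qquad \nu(B_n(x,2r))\le e^{-n(h(\nu)-\eta)}.$$

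For a sufficiently small fixed $r\le r_0$, the theorems of Birkhoff and Brin–Katok give $\nu(Y_n)\ge1/2$ for all large $n$.

Take a maximal subset $E_n$ of $Y_n$ such that $y\notin B_n(x,2r)$ for distinct $x,y\in E_n$. The balls $B_n(x,2r)$, $x\in E_n$, cover $Y_n$, so $|E_n|\ge\frac12e^{n(h(\nu)-\eta)}$. The balls $B_n(x,r)$, $x\in E_n$, are disjoint, and each meets at most $|\mathcal P|^{\eta n}$ cells of $\mathcal Q_n(\mathcal P)$. Superadditivity and convexity of $t\mapsto t^q$ yield

$$
\begin{aligned}
Z_n^q(\mathcal P)&\ge\sum_{x\in E_n}\sum_C m(C\cap B_n(x,r))^q\\
&\ge|E_n|\,|\mathcal P|^{-\gamma\eta n}\,\Gamma_r^{-q}\,e^{-qn(\lambda(\nu)+\eta)}.
\end{aligned}
$$

Let $n\to\infty$ and then $\eta\to0$. ■

### 3.2 One compact set for all measures of small dimension

For the converse, the boundary must carry mass for every measure with a large value of $G$. Each such measure charges a set of dimension at most $d$, but there may be uncountably many of them, and a boundary must be closed. We use a minimax argument, in the manner of Rainwater's lemma on singular measures [13].

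**Lemma 2** *For every real $c>\sup_{\mathcal M_d}G$ there are a compact set $F$ with $\dim F\le d$ and a constant $L>0$ such that*

$$G(\nu)\le c+L\,\nu(F)\qquad\text{for all }\nu\in\mathcal M. \tag{5}$$

**Proof.**

Choose $c'$ with $\sup_{\mathcal M_d}G<c'<c$, and $L>0$ with $G<c'+L$ on $\mathcal M$.

*Step (i): decomposition.* Given $\nu\in\mathcal M$, choose a $\sigma$-compact set $E$ of dimension at most $d$ with $\nu(E)$ maximal. This is possible because such sets are stable under countable unions. As $T$ is Lipschitz, we may replace $E$ by $\bigcup_{n\ge0}T^nE$. Then $E\subset T^{-1}E$, so $E$ is invariant up to a $\nu$-null set. Consequently

$$\nu=t\nu'+(1-t)\nu'',\qquad t=\nu(E),$$

where $\nu'\in\mathcal M$ is carried by $E$ and, by maximality, $\nu''\in\mathcal M_d$. A term of weight zero is omitted.

*Step (ii): small functions.* Let $\mathcal F_j$ be the set of finite Borel measures $\sigma$ such that $\sigma(U)\le(\operatorname{diam}U)^{d+1/j}$ for all open $U$ of diameter at most one. Define the convex set

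$$\mathcal C_j=\Big\{\phi:X\to[0,1]\text{ continuous}:\ \int\phi\,d\sigma\le1/j\ \text{ for all }\sigma\in\mathcal F_j\Big\}.$$

A compact set $E'$ of dimension at most $d$ has an open cover with $\sum(\operatorname{diam}U_i)^{d+1/j}\le1/j$. By Urysohn's lemma, some $\phi\in\mathcal C_j$ equals one on $E'$.

*Step (iii): induction.* We construct $u_0=L$ and $u_j=u_{j-1}\phi_j$, with $\phi_j\in\mathcal C_j$, such that

$$G(\nu)<c'+\int u_j\,d\nu\qquad\text{for all }\nu\in\mathcal M. \tag{6}$$

This holds for $j=0$. Assume it for $j-1$, and decompose $\nu$ as in Step (i). Applying the hypothesis to $\nu'$ and using $G(\nu'')<c'$, we get

$$G(\nu)=tG(\nu')+(1-t)G(\nu'')<c'+\int_Eu_{j-1}\,d\nu .$$

The strict inequality persists when $E$ is replaced by a large enough compact subset. By Step (ii), the function

$$f(\nu,\phi)=c'+\int u_{j-1}\phi\,d\nu-G(\nu)$$

therefore satisfies $\sup_{\phi\in\mathcal C_j}f(\nu,\phi)>0$ for each $\nu$.

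The function $f$ is affine in each variable and lower semicontinuous in $\nu$, and $\mathcal M$ is compact. Fan's minimax theorem [5] gives

$$\sup_{\phi\in\mathcal C_j}\min_{\nu\in\mathcal M}f(\nu,\phi)=\min_{\nu\in\mathcal M}\sup_{\phi\in\mathcal C_j}f(\nu,\phi)>0 .$$

This provides $\phi_j$.

*Step (iv): passage to the limit.* The functions $u_j$ decrease to a limit $u$. The set $F=\bigcap_j\{u_j\ge c-c'\}$ is compact and $u\le c-c'+L1_F$. Thus (6) implies (5).

Suppose that $\dim F>d$. Frostman's lemma for compact metric spaces [8, Chapter 8] gives $s>d$ and a non-zero measure $\sigma$ on $F$ with $\sigma(U)\le(\operatorname{diam}U)^s$ for all open $U$ of diameter at most one. Then $\sigma\in\mathcal F_j$ for all large $j$, and

$$(c-c')\,\sigma(F)\le\int u_j\,d\sigma\le L/j .$$

Letting $j\to\infty$ gives a contradiction. ■

### 3.3 Construction of a partition

We now make each close approach to $F$ reveal new information. The tool is random labelling of small sets, as in the random binning of information theory. Independent labels placed on Rokhlin towers serve a related purpose in [4], without control of the boundary.

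**Lemma 3** *If $F$ is compact, $\dim F\le d$ and (5) holds, then there is a partition $\mathcal P$ with $\dim\partial\mathcal P\le d$ and $\limsup_n n^{-1}\log Z_n^q(\mathcal P)\le c$.*

**Proof.**

*Step (i): neighbourhoods of $F$.* Take successively finer partitions $\mathcal D_0,\mathcal D_1,\dots$ with boundaries of dimension at most $d$, such that $\operatorname{diam}\mathcal D_0<r_0$ and $\operatorname{diam}\mathcal D_j<1/j$ for $j\ge1$. Let $V_j$ be the union of the cells of $\mathcal D_j$ that meet the $1/j$-neighbourhood of $F$. These sets decrease to $F$. Choose continuous $\chi_j$ with $1_F\le\chi_j\le1_{V_j}$.

For any continuous $g$,

$$\limsup_n\frac1n\log\int e^{S_ng}\,dm\le\sup_{\nu\in\mathcal M}\Big\{h(\nu)+\int(g-\psi)\,d\nu\Big\}. \tag{7}$$

Indeed, let $E$ be a maximal $(n,r)$-separated set and $\omega$ the modulus of continuity of $g$. By (H2), the integral is at most $\Gamma_re^{n\omega(r)}\sum_{x\in E}e^{S_n(g-\psi)(x)}$. Letting $n\to\infty$ and then $r\to0$ bounds the left side of (7) by the topological pressure of $g-\psi$. The pressure equals the right side by the classical variational principle [18, Chapter 9].

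For $g=-\gamma\psi-L\chi_j$, the right side of (7) is at most $c$, by (5). Hence there are $N_1<N_2<\cdots$ with

$$\int\exp\big(-\gamma S_n\psi-L\,S_n1_{V_j}\big)\,dm\le e^{n(c+1/j)},\qquad n\ge N_j. \tag{8}$$

*Step (ii): labels.* Fix an integer $K$ with $K^\gamma\ge e^L$, and let $\delta_1\ge\delta_2\ge\cdots$ be positive numbers, chosen in Step (iii). Divide $V_j\setminus V_{j+1}$ into finitely many *tiles* of diameter at most $\delta_j$, using the cells of some $\mathcal D_i$. Give the tiles independent labels, uniform on $\{1,\dots,K\}$. Let $\kappa(x)$ be the label of the tile containing $x$, and put $\kappa=1$ on $F$ and outside $V_1$.

Let $\mathcal P$ be the refinement of $\mathcal D_0$ by the values of $\kappa$. Its boundary lies in the union of $F$ and the sets $\partial\mathcal D_i$, so $\dim\partial\mathcal P\le d$ for every choice of labels.

*Step (iii): equidistribution.* Let $N_j\le n<N_{j+1}$. For $J\subset\{0,\dots,n-1\}$, let $A_J$ be the set of points whose visits to $V_j$ before time $n$ occur exactly at the times in $J$. For $C^0\in\mathcal Q_n(\mathcal D_0)$ and $\theta\in\{1,\dots,K\}^J$, define

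$$\zeta(x)=1\{\kappa(T^ix)=\theta_i\text{ for all }i\in J\}-K^{-|J|},\qquad \xi=\int_{C^0\cap A_J}\zeta\,dm .$$

By admissibility, almost no orbit meets $F$. Let $x,y\in A_J$ have orbits that avoid $F$, and suppose that the $2n$ points $T^ix,T^iy$, $i<n$, are pairwise more than $\delta_j$ apart. Those with $i\in J$ lie in distinct tiles, so $\mathsf E[\zeta(x)\zeta(y)]=0$.

It follows that $\mathsf E\,\xi^2$ is at most the $m\otimes m$-measure of the pairs for which two of these $2n$ points are within $\delta_j$. This bound does not depend on the tiles. It tends to zero with $\delta_j$, by (H3) and because the measures $T^i_*m$ have no atoms.

For each $j$ there are finitely many choices of $(n,J,C^0,\theta)$. By Chebyshev's inequality, we can take $\delta_j$ so small that they all satisfy $|\xi|\le e^{-n^2}$, except with probability at most $3^{-j}$. Some labelling thus satisfies these inequalities for all $j$, and we fix it.

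*Step (iv): the moment.* Let $C\in\mathcal Q_n(\mathcal P)$ be contained in $C^0$, and put $A^t=\{S_n1_{V_j}=t\}$. Summing over the sets $J$ with $|J|=t$ gives

$$m(C\cap A^t)\le K^{-t}m(C^0)+2^ne^{-n^2}.$$

Also $m(C^0)\le\Gamma_{r_0}e^{-S_n\psi(x)}$ for each $x\in C^0$. Therefore

$$
\begin{aligned}
Z_n^q(\mathcal P)&\le(n+1)^\gamma\sum_{C}\sum_{t=0}^n m(C\cap A^t)^{1+\gamma}\\
&\le(n+1)^\gamma\int\Big(\Gamma_{r_0}K^{-S_n1_{V_j}}e^{-S_n\psi}+2^ne^{-n^2}\Big)^\gamma dm\\
&\le(2n+2)^\gamma\Big(\Gamma_{r_0}^\gamma e^{n(c+1/j)}+2^{\gamma n}e^{-\gamma n^2}\Big),
\end{aligned}
$$

by (8). Since $j\to\infty$ with $n$, the lemma follows. ■

**Proof of Theorem 1.**

Let $\gamma<\infty$. If $\dim\partial\mathcal P\le d$, Lemma 1 applies to every $\nu\in\mathcal M_d$ and gives $\overline h_\gamma(\mathcal P)\le-G(\nu)/\gamma$. Conversely, for each $c>\sup_{\mathcal M_d}G$, Lemmas 2 and 3 give such a partition with $\underline h_\gamma(\mathcal P)\ge-c/\gamma$. This proves (4). The case $\gamma=\infty$ follows from (1) by letting $\gamma\to\infty$, because $h$ and $\lambda$ are bounded. ■

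## 4 The critical dimension

In this section $T$ is either a mixing Markov map, for which we put $k=1$, or an area-preserving $C^2$ Anosov diffeomorphism of the two-dimensional torus, for which $k=2$. We call $T$ *non-degenerate* if $\psi$ is not cohomologous to a constant, that is, if its averages over periodic orbits are not all equal.

We use the following standard facts for non-degenerate $T$ [2, 10]. The pressure

$$p(s)=\max_{\nu\in\mathcal M}\{h(\nu)-s\lambda(\nu)\} \tag{9}$$

agrees with the function in (3) for Markov maps. It is analytic, with $p(1)=0$ and $p''>0$. The maximum is reached at an ergodic measure $\nu_s$ with $\lambda(\nu_s)=-p'(s)>0$, and $\nu_1$ is equivalent to $m$. Define

$$\alpha(s)=-p'(s),\qquad D(s)=\frac{h(\nu_s)}{\lambda(\nu_s)}=s+\frac{p(s)}{\alpha(s)} .$$

This is the usual parametrisation of the Lyapunov spectrum [19]. The number $\Lambda=\alpha(1)$ is the Kolmogorov entropy of $\nu_1$. Since $D'=p\,p''/\alpha^2$, both $\alpha$ and $D$ decrease strictly on $[1,\infty)$, from $\Lambda$ and $1$ to limits $\alpha(\infty)$ and $D(\infty)$.

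**Theorem 2** *Let $T$ be as above and non-degenerate, and let $k-1\le d<k$ and $0<\gamma<\infty$. Then*

$$H_\gamma(d)=\begin{cases}-\,p(q)/\gamma&\text{if } d\le kD(q),\\[4pt] \big(q-D(s)\big)\,\alpha(s)/\gamma&\text{if } d=kD(s),\ 1<s<q.\end{cases} \tag{10}$$

*The second value is strictly larger than the first, and tends to $\Lambda$ as $d\to k$. For $\gamma=\infty$ the same holds with the two values replaced by $\alpha(\infty)$ and $\alpha(s)$.*

**Proof.**

For every $\nu\in\mathcal M$ and $\nu$-almost every $x$,

$$\lim_{r\to0}\frac{\log\nu(B_1(x,r))}{\log r}=k\,\frac{h_\nu(x)}{\lambda(x)}, \tag{11}$$

where the local entropy $h_\nu(x)$ and the limit $\lambda(x)=\lim S_n\psi(x)/n$ have integrals $h(\nu)$ and $\lambda(\nu)$. For Markov maps, in the metric of Section 2.2, balls are cylinders and (11) follows from (2) and the theorems of Shannon–McMillan–Breiman and Birkhoff. On the torus it is Young's formula [20], extended to non-ergodic measures by Barreira and Wolf [1], with the two Lyapunov exponents opposite to each other.

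The set where the limit (11) is at most $d$ has dimension at most $d$. Hence every $\nu\in\mathcal M_d$ satisfies $kh(\nu)\ge d\lambda(\nu)$. Conversely, by the mass distribution principle, $\nu_t\in\mathcal M_d$ whenever $kD(t)>d$.

If $d\le kD(q)$, use $\nu_t$ in (4) and let $t\uparrow q$. This gives $H_\gamma(d)\le-p(q)/\gamma$, and (9) gives the opposite inequality.

If $d=kD(s)$ with $1<s<q$, letting $t\uparrow s$ gives the upper bound in (10). For the lower bound, take $\nu\in\mathcal M_d$. Then

$$D(s)\lambda(\nu)\le h(\nu)\le p(s)+s\lambda(\nu)=\big(D(s)-s\big)\alpha(s)+s\lambda(\nu).$$

As $D(s)<s$, this forces $\lambda(\nu)\ge\alpha(s)$. Hence

$$q\lambda(\nu)-h(\nu)\ge(q-s)\lambda(\nu)-p(s)\ge(q-s)\alpha(s)-p(s)=\big(q-D(s)\big)\alpha(s).$$

The last expression exceeds $-p(q)$ by strict convexity of $p$, and tends to $\gamma\Lambda$ as $s\downarrow1$. Finally, $H_\infty(d)=\lim_{\gamma\to\infty}H_\gamma(d)$ by (4). ■

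## 5 Generators of Markov maps

Throughout this section $T$ is a mixing, non-degenerate Markov map. A partition is a *generator* if, outside a fixed null set, distinct points have distinct forward itineraries with respect to it. Every refinement of $\mathcal P_1$ is a generator.

### 5.1 The generator theorem

**Theorem 3** *Let $\mathcal P$ be a generator. Then $\underline h_\gamma(\mathcal P)\ge h_\gamma(\mathcal P_1)$ for all $\gamma\in(-1,\infty]$, $\gamma\ne0$. If $\gamma>0$ and $\dim\partial\mathcal P\le D(1+\gamma)$, then $h_\gamma(\mathcal P)$ exists and equals $h_\gamma(\mathcal P_1)$.*

**Proof.**

We use the Jacobian, a classical invariant of non-invertible systems [11]. Two points of a cell $C\in\mathcal Q_n(\mathcal P)$ with the same image under $T^n$ have the same itinerary with respect to $\mathcal P$. Thus $T^n$ is injective on $C$ outside a null set, and a change of variables gives

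$$\int_Ce^{S_n\psi}\,dm\le1 .$$

For $0<\gamma<\infty$, Hölder's inequality yields

$$m(C)^q\le\Big(\int_Ce^{-\gamma S_n\psi}dm\Big)\Big(\int_Ce^{S_n\psi}dm\Big)^\gamma\le\int_Ce^{-\gamma S_n\psi}dm .$$

For $-1<\gamma<0$ it yields

$$\int_Ce^{-\gamma S_n\psi}dm\le m(C)^q\Big(\int_Ce^{S_n\psi}dm\Big)^{-\gamma}\le m(C)^q .$$

In both cases, summing over $C$ and using (3) gives $\underline h_\gamma(\mathcal P)\ge-p(q)/\gamma$. By (1), it follows that $\underline h_\infty(\mathcal P)\ge\alpha(\infty)=h_\infty(\mathcal P_1)$. The second assertion now follows from Theorem 2. ■

### 5.2 Extremal partitions

For Markov maps the supremum in (4) is attained by an explicit partition, simultaneously for all $\gamma>0$. Moreover, Hausdorff dimension can be replaced by the larger upper box dimension $\overline{\dim}_B$.

**Lemma 4** *Let $\mathcal W$ be a set of words, closed under taking prefixes, with $\sum_{w\in\mathcal W}|I_w|^t<\infty$ for some $t>0$. If the interior of $I_v$ lies in one cell of $\mathcal P$ for every word $v\notin\mathcal W$, then $\overline{\dim}_B\,\partial\mathcal P\le t$.*

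**Proof.**

The words of $\mathcal W$ with $|I_w|>\delta$ form a tree with $O(\delta^{-t})$ elements. There are thus $O(\delta^{-t})$ minimal words outside this tree, and their cylinders cover $X$. Each of these cylinders either has length at most $\delta$ or meets $\partial\mathcal P$ at most in its endpoints. ■

**Theorem 4** *For each $s\ge1$ there is a finite refinement $\mathcal P^{(s)}$ of $\mathcal P_1$, with $m(\partial\mathcal P^{(s)})=0$ and $\overline{\dim}_B\,\partial\mathcal P^{(s)}\le D(s)$, such that*

$$\max_{C\in\mathcal Q_n(\mathcal P^{(s)})}m(C)=O\big(e^{-n\alpha(s)}\big).$$

*For all $0<\gamma\le\infty$, one has $h_\gamma(\mathcal P^{(s)})=H_\gamma(D(s))$ if $s>1$, and $h_\gamma(\mathcal P^{(1)})=\Lambda$.*

The idea is that an orbit which has produced too little information borrows some from its future. The place to borrow from is a first-passage time of a random walk, as in the code of Meshalkin [9].

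**Proof.**

*Step (i): definition.* Write $\alpha=\alpha(s)$ and $b=\max_i\psi_i$, so that $0<\alpha\le\Lambda\le b$. Put

$$W_j=S_j\psi-\alpha j,\qquad \tau=\min\{j\ge1:W_j\ge0\}.$$

The set where $S_j\psi-\Lambda j$ is bounded above is invariant. Its $\nu_1$-measure is at most $1/2$, by the central limit theorem for Markov chains, the variance being $p''(1)>0$. It is therefore null, and $\tau<\infty$ almost everywhere.

For $M>0$ put $\Delta=b+(1-\alpha/b)(M+b)$, and take $M$ so large that $e^{-M}/\beta\le e^{-\Delta}$. Let $\mathcal U$ be the finite set of words $u$ with $\psi(u)\ge M$ that have no shorter prefix with this property. Every itinerary begins with exactly one $u\in\mathcal U$, and $\psi(u)<M+b$.

The partition $\mathcal P^{(s)}$ records the first letter of the itinerary of $x$, together with the word of $\mathcal U$ that begins the itinerary of $T^{\tau(x)}x$. When $\tau(x)=\infty$, it records a fixed word instead.

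*Step (ii): size of the cells.* A cell $C\in\mathcal Q_n(\mathcal P^{(s)})$ lies in a cylinder $I_w$ with $|w|=n$, on which $W_0,\dots,W_n$ are constant. We claim that

$$m(C)\le e^{\Delta}\exp\big(-\max\{\psi(w),\alpha n\}\big). \tag{12}$$

If $W_n\ge0$, this follows from (2). Otherwise put $R=\lfloor-W_n/\Delta\rfloor$ and $\ell_r=W_n+r\Delta$. For $1\le r\le R$, let $i_r$ be the last index $i\le n$ with $W_i\ge\ell_r$. It exists since $W_0=0\ge\ell_r$, and $i_r<n$. The increments of $W$ lie in $(-\alpha,b-\alpha]$, so

$$\ell_r\le W_{i_r}<\ell_r+\alpha .$$

On $I_w$ define the stopping time

$$\sigma_r=\min\{j>n:W_j\ge W_{i_r}\}=i_r+\tau\circ T^{i_r}.$$

Through the observation at time $i_r$, the cell $C$ prescribes the word $u_r\in\mathcal U$ that starts at position $\sigma_r$.

These words occupy disjoint positions. Indeed, $W_j<\ell_r+b$ for $n\le j\le\sigma_r$. Since $\psi_i-\alpha\le(1-\alpha/b)\psi_i$, the walk rises by at most $\Delta-b$ along any prefix of a word of $\mathcal U$. It thus stays below $\ell_{r+1}$ until the word starting at $\sigma_r$ has ended, and $\sigma_{r+1}$ comes later.

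Condition on the letters before position $\sigma_r$. They determine the words starting at $\sigma_1,\dots,\sigma_{r-1}$, and $T^{\sigma_r}x$ is uniform on an interval of length at least $\beta$. The conditional probability of reading $u_r$ is therefore at most $|I_{u_r}|/\beta\le e^{-\Delta}$. Hence

$$m(C)\le e^{-\psi(w)-R\Delta}\le e^{\Delta-\psi(w)+W_n}=e^{\Delta-\alpha n},$$

which proves (12).

*Step (iii): the boundary.* The boundary lies in the union of $\{\tau=\infty\}$ and the endpoints of cylinders, so it is null. The dimension bound is trivial for $s=1$.

Let $s>1$, and let $\mathcal W_0$ be the set of words along which $W_j<0$ for all $1\le j\le|w|$. For $D(s)<t<1$, (2) and (3) give

$$\sum_{w\in\mathcal W_0,\ |w|=n}|I_w|^t\le e^{(s-t)\alpha n}\sum_{|w|=n}e^{-s\psi(w)}=O\big(e^{-(t-D(s))\alpha n}\big).$$

Let $\mathcal W$ consist of the words of $\mathcal W_0$ extended by at most $1+\max_{u\in\mathcal U}|u|$ letters. Then $\sum_{\mathcal W}|I_w|^t<\infty$, and a word outside $\mathcal W$ determines both $\tau$ and the recorded word. Lemma 4 applies, and we let $t\downarrow D(s)$.

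*Step (iv): the entropies.* For $\gamma<\infty$ and $t=\min(s,q)$,

$$\gamma\max\{\psi(w),\alpha n\}\ge(t-1)\psi(w)+(q-t)\alpha n .$$

By (12) and (3), $Z_n^q(\mathcal P^{(s)})=O\big(e^{n(p(t)-(q-t)\alpha)}\big)$. Thus $\underline h_\gamma(\mathcal P^{(s)})$ is at least the stated value. For $\gamma=\infty$ this is immediate from (12). The matching bound on $\overline h_\gamma$ is Theorem 2 when $s>1$. When $s=1$ it follows from Lemma 1 applied to $\nu_1$, and from (1). ■

**Corollary 1** *Let $0<\gamma\le\infty$ and $0\le d\le1$. The equality $h_\gamma(\mathcal P)=h_\gamma(\mathcal P_1)$ holds for all generators with $\dim\partial\mathcal P\le d$ if and only if $d\le D(1+\gamma)$.*

**Proof.**

Sufficiency is Theorem 3. If $d>D(1+\gamma)$, take $\mathcal P^{(s)}$ with $1<s<1+\gamma$ and $D(s)\le d$, and use Theorems 2 and 4. ■

### 5.3 Orders smaller than one

For $q<1$ the transition is abrupt, and its position does not depend on the map.

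**Theorem 5** *Let $-1<\gamma<0$.*

*(a) If $\overline{\dim}_B\,\partial\mathcal P\le q$, then $\overline h_\gamma(\mathcal P)\le h_\gamma(\mathcal P_1)$. If $\mathcal P$ is also a generator, then $h_\gamma(\mathcal P)=h_\gamma(\mathcal P_1)$.*

*(b) For each $d>q$ there are generators with $\overline{\dim}_B\,\partial\mathcal P\le d$ and arbitrarily large $\underline h_\gamma(\mathcal P)$.*

**Proof.**

(a) Call a word $v$ *undecided* if the interior of $I_v$ meets $\partial\mathcal P$. Let $q<t'<t<1$. By (2), the cylinders with length in $(2^{-j-1},2^{-j}]$ have bounded overlap, so $O(2^{jt'})$ of them are undecided. Thus

$$\sum_{v\text{ undecided}}|I_v|^t<\infty .$$

Since $\partial\mathcal P$ is closed and null, almost every itinerary has a shortest prefix $w$, with $|w|\ge n$, such that none of the suffixes of $w$ starting at positions $0,\dots,n-1$ is undecided. Up to a null set, $I_w$ lies in one cell of $\mathcal Q_n(\mathcal P)$. Either $|w|=n$, or deleting the last letter of $w$ leaves a word $uv$ with $|u|<n$ and $v$ undecided. By subadditivity of $x\mapsto x^t$, together with (2), (3) and $p(t)>0$,

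$$Z_n^t(\mathcal P)\le\sum_w|I_w|^t=O\Big(e^{np(t)}+\sum_{i<n}e^{ip(t)}\Big)=O\big(e^{np(t)}\big).$$

Hölder's inequality gives $Z_n^q(\mathcal P)\le Z_n^t(\mathcal P)^{q/t}\,|\mathcal P|^{n(1-q/t)}$. Let $n\to\infty$ and then $t\downarrow q$. The assertion on generators follows from Theorem 3.

(b) We may assume that $d<1$. Fix a letter, and call a word a *loop* if it starts with this letter and can be followed by it. Loops can be concatenated freely. Put $\rho(v)=e^{-\psi(v)}$. By the Perron–Frobenius theorem, the sum of $\rho(v)^d$ over the loops of length $M$ grows like $e^{Mp(d)}$, while its largest term tends to zero. For large $M$, some set $\mathcal V$ of these loops therefore satisfies

$$\frac14\le\sum_{v\in\mathcal V}\rho(v)^d\le\frac12 .$$

Since $q<d$, the sum $\Sigma_M=\sum_{v\in\mathcal V}\rho(v)^q$ tends to infinity with $M$.

Fix, independently of $M$, two distinct loops $y,z$ of a common length $l$. Refine $\mathcal P_1$ by giving the label $v_j$ to the points whose itinerary begins with

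$$y^jz\,v_1\cdots v_j,\qquad j\ge1,\quad v_1,\dots,v_j\in\mathcal V, \tag{13}$$

and a blank label to all other points. The sum of $|I_w|^d$ over the prefixes $w$ of the words (13) is bounded by a multiple of $\sum_{i,j\ge0}\rho(y)^{jd}2^{-i}<\infty$. Lemma 4 gives $\overline{\dim}_B\,\partial\mathcal P\le d$.

On the cylinder (13), the labels at times $0,l,\dots,(j-1)l$ are $v_j,v_{j-1},\dots,v_1$. For $j=\lfloor n/l\rfloor$, the cylinders of different tuples thus meet disjoint families of cells of $\mathcal Q_n(\mathcal P)$. By subadditivity and (2),

$$Z_n^q(\mathcal P)\ge\big(\beta\rho(z)\big)^q\big(\rho(y)^q\,\Sigma_M\big)^{j}.$$

Hence $\underline h_\gamma(\mathcal P)\ge\log(\rho(y)^q\Sigma_M)/(l|\gamma|)$, which tends to infinity with $M$. ■

## 6 Application to the GS4 algorithm

We use the intervals $\mathcal I_1,\dots,\mathcal I_{12}$ and the transition matrix of [12, Section 3.3]. The constant $a\simeq0.19412$ is the smallest positive root of $2t^4-8t^3+11t^2-7t+1$, and $\epsilon$ is the relative expansion of the initial uncertainty interval.

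The initial distribution $m'$ of the algorithm is uniform on two or three of these intervals. For $\gamma>0$, it gives every partition the same entropies as the uniform distribution $m$ on all reachable intervals. To see this, note that $m'$ is bounded by a multiple of $m$, and $m$ by a multiple of a finite sum of measures $T^i_*m'$. Convexity and superadditivity then give, with the reference measure indicated,

$$Z_n^q(\mathcal P;T^i_*m')\le|\mathcal P|^{i\gamma}Z^q_{n+i}(\mathcal P;m')\le|\mathcal P|^{i\gamma}Z^q_n(\mathcal P;m').$$

**Case a: $\epsilon=(1-a)/2$.** Eight intervals are reachable, and the map on their union is mixing. The transitions are

$$2\to10,11;\quad3\to9;\quad4\to2;\quad5\to3,4;\quad6\to5;$$
$$9\to5,6;\quad10\to2,3,4;\quad11\to2,3,4,5 .$$

The rate $e^{-\psi_i}$ equals $a(2-a)$ for $i=2,3$, equals $1-a$ for $i=4,5,6$, and equals $1/(2-a)$ for $i=9,10,11$. The cycles $(2,10)$ and $(5,4,2,11)$ have different averages of $\psi$, so the map is non-degenerate.

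Elimination in the eigenvector equations gives

$$(1-2w)(1-wy-wy^2)=wy(2+y), \tag{14}$$

where $w=a^se^{-2p(s)}$ and $y=(1-a)^se^{-p(s)}$. At $s=2$ we recover the value $p(2)\simeq-0.61273$ of [12]. Implicit differentiation gives $\alpha(2)\simeq0.5973$, so that $D(2)\simeq0.974$.

The worst-case rate found in [12] is $\alpha(\infty)=-\frac14\log(a(1-a)^2)$. Consequently $w\to0$ and $wy\to0$ as $s\to\infty$, and (14) gives $wy^2\to1/2$. The asymptote of $p$ thus has intercept $\frac14\log2$. By convexity, the intercepts $D(s)\alpha(s)$ of its tangents converge to this value, and

$$D(\infty)=\frac{\log2}{-\log\big(a(1-a)^2\big)}\simeq0.335 .$$

Table 1 collects these values.

| Criterion | $h_\gamma(\mathcal P_1)$ | Critical dimension | $\lim_{d\to1}H_\gamma(d)$ |
|---|---|---|---|
| Expected cost, $\gamma=1$ | $0.61273$ | $0.974$ | $0.63006$ |
| Worst case, $\gamma=\infty$ | $0.51773$ | $0.335$ | $0.63006$ |

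*Table 1: Rounded entropies and critical dimensions for GS4 with $\epsilon=(1-a)/2$.*

**Case b: $\epsilon=0$.** The transient intervals $\mathcal I_7$ and $\mathcal I_8$ are now reachable as well, and state 7 has a loop of probability $1-a$. The transition matrix is block triangular. With $p$ as in Case a and $0<\gamma<\infty$, we obtain

$$h_\gamma(\mathcal P_1)=-\frac1\gamma\max\{p(q),\ q\log(1-a)\}.$$

Theorem 1 needs no mixing assumption and still applies. The only new ergodic measure is the point mass on the itinerary $777\cdots$, and measures in $\mathcal M_d$ have no atoms. Hence $H_\gamma(d)$ is the same as in Case a for every $d\in[0,1)$. In particular

$$h_1(\mathcal P_1)\simeq0.43163<0.61273\simeq H_1(0).$$

Without the expansion of the initial interval, the conjectured equality thus fails already for boundaries of dimension zero.

## 7 Discussion and conclusions

For mixing non-degenerate Markov maps, the expected-cost entropy of [12] is intrinsic in two precise senses. It is the minimum over all generators, and it is the maximum over all partitions whose boundary dimension does not exceed the critical value. Beyond that value, (10) describes its continuous passage to the Kolmogorov entropy. Theorem 1 gives the mechanism in any dimension: a partition can remove the contribution of an invariant measure only if its boundary carries mass for that measure, and the dimension of the measure is the only obstacle to doing so.

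The partitions of Theorem 4 are ways of observing a given orbit. They are not line-search algorithms, since their cells are not determined by one comparison of function values, and they do not improve the convergence of GS4.

We have proved that the supremum in (4) is attained only for mixing non-degenerate Markov maps. We have not evaluated the right side of (4) for systems with several distinct expansion rates, where the dimension of a measure is not determined by $h(\nu)$ and $\lambda(\nu)$. Systems that fail the uniform estimate (H2) are not covered.
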